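# Sparse Self-Representation from Few Subsamples: A Sharp Trade-off via Selective Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable versions of sparse subspace clustering (SSC) write every data point as a combination of a few subsamples, with coefficients of small $\ell_1$ norm. We determine how many subsamples this takes for arbitrary data. Suppose that the data have a self-representation of rank $k$ whose columns have $\ell_1$ norm at most $R$ and error at most $\varepsilon$. For every integer $t\ge1$, a selective sampling algorithm finds $\tilde O(R^5k^{1+1/t})$ subsamples that represent every point with $\ell_1$ norm $O(R)^t$ and error $O(R)^t\varepsilon$. The number of subsamples does not depend on the size, dimension, noise level or conditioning of the data, and the running time is nearly linear in the number of points. For fixed $R$, earlier guarantees that apply to exact representation needed either quadratically many subsamples or $\ell_1$ norm of order $\sqrt k$. The trade-off is sharp for every $t$: just below $k^{1+1/t}$ subsamples, the necessary norm jumps to $\Omega(R)^{t+1}$. We also show that the loss is computationally unavoidable when $k$ good subsamples are known to exist.

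## 1 Introduction

Sparse subspace clustering [2] rests on self-representation. It writes a data matrix $\mathbf X$ as $\mathbf X\approx\mathbf X\mathbf C$, where the columns of $\mathbf C$ have small $\ell_1$ norm, and then clusters the graph defined by $\mathbf C$. For $N$ data points this matrix has $N^2$ entries. Large-scale methods therefore allow only a few non-zero rows, so that all points share a small dictionary of subsamples [1, 3–5].

Matsushima and Brbić [1] identify the main difficulty: the subsamples must be few, yet the restricted problem must remain close to the full one. Their algorithm, S$^5$C, chooses subsamples by the most violating subgradient. Their analysis concerns subspace detection for noiseless data with large persistent inradius. That quantity can only decrease as points are added, and it vanishes once $d$ points of a $d$-dimensional subspace are dependent. The analysis leaves open what subsampling costs in representation quality.

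This paper answers that question without a data model. A matrix with $k$ non-zero rows has rank at most $k$, so a good low-rank self-representation is necessary for subsampling to work. We prove that it is also sufficient, and we find the price. For fixed $R$ and every integer $t\ge2$,

$$
k^{1+\gamma}\text{ subsamples, with }\tfrac1t<\gamma<\tfrac1{t-1},\quad\text{give worst-case }\ell_1\text{ norm }\Theta(R)^t .
$$

The optimal trade-off is thus a staircase, with steps at $k^2,k^{3/2},k^{4/3},\dots$ subsamples. In particular, $k^{1.01}$ subsamples give a norm that does not grow with $k$, whereas $k\,\mathrm{polylog}(k)$ subsamples do not.

The upper bound is attained by a variant of the S$^5$C rule. Instead of adding the point that is most correlated with a residual, it doubles the sampling weight of every strongly correlated point. The lower bound is unconditional and holds for all selection rules. The same construction gives hardness of approximation against the best set of $k$ subsamples.

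### 1.1 Related work

**Algorithmic aspect.** Subsamples for SSC have been chosen uniformly [3], by farthest-first search [4], by $K$-medoids [5] and by subgradients [1]. None of these methods is known to approximate the best choice on arbitrary data. Representations that are both sparse and of low rank are studied in [6]. Column subset selection [12] competes with the best rank-$k$ approximation but does not bound the $\ell_1$ norm of the coefficients. Guarantees for greedy dictionary selection depend on sparse eigenvalues [13]. Our first step uses the reweighting method of Clarkson [7] to solve a row-bounded relaxation similar to that of Bittorf et al. [11].

**Theoretical aspect.** The closest results come from convex geometry. For noiseless data of rank $k$, Barvinok [9], using [10], obtains $O(k)$ subsamples with norm $O(\sqrt k)$. Without further structure, constant norm can require exponentially many subsamples [9, 14]. Blum, Har-Peled and Raichel [8], building on [7], compete with the best subset. They lose a factor in size that depends on the dimension $M$ or on $1/\varepsilon$. For exact representation this gives $O(k^2\log k)$ subsamples. Table 1 lists these bounds, with [8] applied to the candidates $\pm R\mathbf x_j$.

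Our trade-off resembles that of graph spanners, where $O(k^{1+1/t})$ edges give stretch $2t-1$ on $k$ vertices [15]. That bound is tight if the Erdős girth conjecture holds. For general vectors the loss turns out to be exponential in $t$, and tightness needs no conjecture. Hardness for graph spanners is proved in [16].

Among our tools, Lemma 3 is a standard margin bound in the style of [17], and Lemma 6 adapts the linear encoding of Label Cover from [18]. The new ingredients are the level-set recursion in Lemma 4 and the layered construction in Lemma 5.

Table 1: Comparison with earlier guarantees. The last row is for fixed $R$ and $t$.

| | Assumption | Subsamples | $\ell_1$ norm | Error |
|---|---|---|---|---|
| [9] | $\mathbf X$ has rank $k$ | $O(k)$ | $O(\sqrt k)$ | $0$ |
| [7], Lemma 3.2 in [8] | $\mathbf C$ has $k$ non-zero rows | $O(Mk\log k)$ | $R$ | $\varepsilon$ |
| Lemma 3.3 in [8] | same, data in the unit ball | $O(R^2\varepsilon^{-2}k\log N)$ | $R$ | $2\varepsilon$ |
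| Theorem 1 | $\mathbf C$ has rank $k$ | $\tilde O(R^5k^{1+1/t})$ | $O(R)^t$ | $O(R)^t\varepsilon$ |
| Theorem 2 (lower bound) | $\mathbf C$ has rank $k$ | $o(k^{1+1/t}/\log^2k)$ | $\Omega(R)^{t+1}$ | $0$ |

## 2 Sparse self-representation

Let $\mathbf X\in\mathbb R^{M\times N}$ have columns $\mathbf x_1,\dots,\mathbf x_N$. We use the constrained form of the LASSO problems in SSC. For subsamples $S\subset[N]$ and a budget $D$, the problem for the $i$-th point is

$$
\operatorname*{minimize}_{\mathbf c\in\mathbb R^N}\ \|\mathbf x_i-\mathbf X\mathbf c\|_2\quad\text{subject to}\quad\|\mathbf c\|_1\le D,\quad c_j=0\ \text{ for } j\notin S. \tag{1}
$$

The usual constraint $c_i=0$ holds automatically for $i\notin S$. Subsamples may represent themselves.

**Definition 1** (Representation). *A matrix $\mathbf C\in\mathbb R^{N\times N}$ is an $(R,\varepsilon)$-representation of $\mathbf X$ if every column $\mathbf c_i$ satisfies $\|\mathbf c_i\|_1\le R$ and $\|\mathbf x_i-\mathbf X\mathbf c_i\|_2\le\varepsilon$. Its subsamples are the indices of its non-zero rows.*

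Our benchmark is any representation of rank at most $k$. This includes every choice of $k$ subsamples. It also includes every dictionary of $k$ atoms in $\operatorname{conv}(\pm\mathbf x_1,\dots,\pm\mathbf x_N)$, such as cluster centers.

Put $h_S(\mathbf v)=\max_{j\in S}|\langle\mathbf v,\mathbf x_j\rangle|$ and $h=h_{[N]}$. By the separation theorem, (1) has value at most $\delta$ for every $i$ if and only if

$$
h(\mathbf v)\le D\,h_S(\mathbf v)+\delta\qquad\text{for all unit vectors }\mathbf v. \tag{2}
$$

## 3 Selective sampling with reweighting

The algorithm first learns a sampling distribution and then draws the subsamples from it.

### 3.1 Learning the distribution

For a probability vector $\pi$ on $[N]$, consider the following relaxation of (1):

$$
\operatorname*{minimize}_{\mathbf c\in\mathbb R^N}\ \|\mathbf x_i-\mathbf X\mathbf c\|_2\quad\text{subject to}\quad\|\mathbf c\|_1\le Q,\quad|c_j|\le Q\kappa\pi_j\ \text{ for all }j. \tag{3}
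$$

**Definition 2** (Fractional subsample). *The vector $\pi$ is a $(Q,\kappa,\delta)$-fractional subsample if (3) has value at most $\delta$ for every $i$.*

We keep a weight on each data point and test the empirical distribution of a small weighted sample. If some point is badly represented, let $\mathbf v$ be its normalized residual. The numbers $|\langle\mathbf v,\mathbf x_j\rangle|$ are the scores by which S$^5$C ranks its candidates. We increase the weight of the whole set

$$
H_{\mathbf v}=\Big\{j:\ |\langle\mathbf v,\mathbf x_j\rangle|>\frac{h(\mathbf v)}{4R}\Big\}.
$$

### 3.2 Drawing the subsamples

We then draw $T$ indices from $\pi$. In general $T$ is too small to hit every set $H_{\mathbf v}$, so the hitting-set analysis of [7, 8] does not apply.

Instead we use the fact that the candidates are themselves represented by the data. Suppose that a linear function is small on the sample. Its values above a level $8Q\theta$ are controlled by its values above $\theta$, and this forces the higher level set to be smaller by a factor of about $k^{1/t}$. After $t$ levels, too little mass remains to represent any point on which the function is large.

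---

**Algorithm 1** Selective sampling with reweighting

**Require:** Data $\mathbf X$ and parameters $k,R,\varepsilon,t$

1. Set $Q=4R$, $\kappa=16Rk$, $D=2(32R)^t$, and $w_j=1$ for all $j$.
2. Draw $T_0=O(M\kappa\log\kappa)$ independent indices with probabilities proportional to $w$. Let $\pi$ be their empirical distribution.
3. Solve (3) for every $i$. If all values are at most $2\varepsilon$, go to line 6.
4. Let $\mathbf v$ be the normalized residual of a point whose value exceeds $2\varepsilon$.
5. If $w(H_{\mathbf v})\le\frac2\kappa w([N])$, double $w_j$ for all $j\in H_{\mathbf v}$. In either case, go to line 2.
6. Let $S$ consist of $T=O(R^5k^{1+1/t}\log(2Rk))$ independent draws from $\pi$.
7. Solve (1) for every $i$. If all values are at most $3D\varepsilon$, return the solutions. Otherwise go to line 6.

---

## 4 Theoretical guarantees

The proofs are in Appendices A to D. Running times are for rational input and suppress a polynomial in the bit length of its entries.

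### 4.1 Arbitrary data

**Theorem 1.** *Let $k,t\ge1$ be integers, $R\ge1$ and $\varepsilon\ge0$. Assume that $\mathbf X$ has an $(R,\varepsilon)$-representation of rank at most $k$, and put $D=2(32R)^t$. Then Algorithm 1 returns a $(D,3D\varepsilon)$-representation with*

$$
O\big(R^5k^{1+1/t}\log(2Rk)\big)
$$

*subsamples, where the implied constant is absolute. Its expected running time is $N\cdot\mathrm{poly}(k,M,R,t,\log N)$.*

The error is proportional to that of the benchmark, so exact representations stay exact. For fixed $R$, the choice $t=\lceil\sqrt{\log 2k}\rceil$ gives $k^{1+o(1)}$ subsamples and norm $k^{o(1)}$.

For $\varepsilon=0$ the guarantee extends to points outside the dataset. Let $\|\mathbf y\|_S$ be the least $\ell_1$ norm of an exact representation of $\mathbf y$ by the points in $S$, or $\infty$ if there is none. Substituting the representation of each $\mathbf x_j$ gives

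$$
\|\mathbf y\|_{[N]}\le\|\mathbf y\|_S\le D\,\|\mathbf y\|_{[N]}\qquad\text{for all }\mathbf y. \tag{4}
$$

This transfers subspace detection from the full dataset to the subsamples. The hypothesis below is the recovery condition of [2] with a margin $D$.

**Corollary 1.** *In Theorem 1, let $\varepsilon=0$, and let $[N]$ be partitioned into sets $I_\ell$ whose points span subspaces $\mathcal S_\ell$. Assume that $\|\mathbf y\|_{[N]\setminus I_\ell}>D\|\mathbf y\|_{I_\ell}$ for all $\ell$ and all non-zero $\mathbf y\in\mathcal S_\ell$. Then every minimum $\ell_1$ representation of any $\mathbf y\in\mathcal S_\ell$ by the returned subsamples uses only points of $I_\ell$.*

Theorem 1 also has a consequence for normed spaces. The projection constant of a finite-dimensional space is the least $\lambda$ such that every space containing it projects onto it with norm at most $\lambda$. The classical finite-dimensional $P_\lambda$ problem asks whether bounded projection constant forces bounded distance to $\ell_\infty^k$. We obtain an embedding in almost linear dimension.

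**Corollary 2.** *For every integer $t\ge1$, every $k$-dimensional real normed space with projection constant $\lambda$ embeds into $\ell_\infty^n$ with distortion at most $4(64\lambda)^t$, where $n=O(\lambda^5k^{1+1/t}\log(2\lambda k))$.*

### 4.2 Optimality

**Theorem 2.** *Fix $R\ge25$ and an integer $t\ge1$. There is $c>0$ such that, for infinitely many $k$, some dataset has an $(R,0)$-representation of rank at most $k$, while every $(D,0)$-representation with at most $c\,k^{1+1/t}/\log^2k$ subsamples has*

$$
D\ge(R/25)^{t+1}.
$$

Theorem 1 with parameter $t$ and Theorem 2 with parameter $t-1$ give the staircase of Section 1. They locate each step up to logarithmic factors and determine the exponent of $R$ on both sides.

One might hope to do better when the benchmark itself consists of $k$ subsamples. The obstacle is then computational.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider randomized polynomial-time algorithms that receive $k$ and a dataset having an $(R,0)$-representation with at most $k$ subsamples.*

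1. *For $R=50$ and any constants $\alpha,D\ge1$, no such algorithm finds a $(D,0)$-representation with at most $\alpha k$ subsamples.*
2. *If the Projection Games Conjecture [22] holds, there is an absolute constant $c>0$ with the following property. For all fixed integers $R\ge25$ and $t\ge1$, no such algorithm finds a $(D,0)$-representation with $D<(R/25)^{t+1}$ and at most $k^{1+c/t}$ subsamples.*

Under the conjecture, the exponential dependence on $t$ is therefore necessary for every efficient selection rule, even against this weaker benchmark.

## 5 Conclusion

A low-rank self-representation with bounded $\ell_1$ norm can be moved onto almost as few subsamples as its rank, in nearly linear time. The cost follows a staircase whose exponents are determined exactly. Our results concern the worst-represented point in the constrained formulation. They do not address the summed LASSO objective or the connectivity of the affinity graph. We have not optimized the constants or the factor $R^5$, and we report no experiments. An open question is whether an efficient algorithm can avoid the exponential loss by using averages of data points as atoms.

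---

# Appendices

**Outline.** Appendix A analyzes the reweighting step. Appendix B proves Theorem 1 and its corollaries. Appendix C gives the layered construction and proves Theorem 2. Appendix D proves Theorem 3.

## Appendix A: Reweighting step

**Lemma 1.** *If $\mathbf X$ has an $(R,\varepsilon)$-representation of rank at most $k$, then it has an $(R,k,\varepsilon)$-fractional subsample $\pi^*$.*

*Proof.* Let $E$ be the column space of the representation and $r=\dim E$. If $r=0$, any $\pi^*$ works. Otherwise take an Auerbach basis of $E$. That is, choose $\mathbf b_1,\dots,\mathbf b_r\in E$ of unit $\ell_1$ norm that maximize the absolute determinant in fixed coordinates on $E$. By Cramer's rule, every $\mathbf c\in E$ has coefficients at most $\|\mathbf c\|_1$ in absolute value in this basis.

Put $\pi^*_j=\frac1r\sum_l|(\mathbf b_l)_j|$. This is a probability vector, and every column $\mathbf c$ of the representation satisfies $|c_j|\le Rr\pi^*_j\le Rk\pi_j^*$. $\square$

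We use the following case of the relative approximation theorem [19]. For a set system of VC dimension $d\ge1$ and $0<p\le1/2$, take $O((d/p)\log(1/p))$ independent draws from any distribution. With probability at least $1/2$, every set of probability at least $p$ has empirical frequency at least $p/2$.

**Lemma 2.** *Under the assumption of Theorem 1, lines 2–5 produce a $(4R,16Rk,2\varepsilon)$-fractional subsample after an expected $O(Rk\log 2N)$ rounds.*

*Proof.* The exit condition is the stated property, so it suffices to count rounds. Consider a round that reaches line 4 with the point $\mathbf x_i$. The optimality condition for Euclidean projection gives

$$
\langle\mathbf v,\mathbf x_i\rangle-\langle\mathbf v,\mathbf X\mathbf c\rangle>2\varepsilon\qquad\text{for every }\mathbf c\text{ feasible in (3)}. \tag{5}
$$

Taking $\mathbf c=\mathbf 0$ shows that $h(\mathbf v)>2\varepsilon$. Write $H=H_{\mathbf v}$.

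First, $\pi(H)<1/\kappa$. Otherwise, put $c_j=Q\operatorname{sign}(\langle\mathbf v,\mathbf x_j\rangle)\pi_j/\pi(H)$ on $H$ and $c_j=0$ elsewhere. This vector is feasible and has $\langle\mathbf v,\mathbf X\mathbf c\rangle\ge h(\mathbf v)$, contradicting (5).

The sets $H_{\mathbf v}$ are cut out by unions of two halfspaces, a family of VC dimension $O(M)$. Apply the relative approximation theorem with $p=2/\kappa$. Conditionally on the past, each round either exits or doubles the weights with probability at least $1/2$.

Second, $\pi^*(H)\ge4/\kappa$. Take a point attaining $h(\mathbf v)$ and split its representation from Lemma 1 into the indices outside and inside $H$. This gives

$$
h(\mathbf v)\le\varepsilon+R\cdot\frac{h(\mathbf v)}{4R}+Rk\,\pi^*(H)\,h(\mathbf v).
$$

Since $\varepsilon<h(\mathbf v)/2$, we get $\pi^*(H)\ge1/(4Rk)=4/\kappa$.

Each doubling multiplies the total weight by at most $1+2/\kappa$. After $J$ doublings, therefore,

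$$
\frac{4J\ln2}{\kappa}\le\sum_j\pi_j^*\ln w_j\le\ln w([N])\le\ln N+\frac{2J}\kappa .
$$

Hence $J\le2\kappa\ln N$. $\square$

## Appendix B: Arbitrary data

Theorem 1 follows from Lemma 2 and the next two lemmas.

**Lemma 3.** *Let $\phi_1,\dots,\phi_N$ lie in the unit ball of a Hilbert space, and let $S$ consist of $T$ independent draws from $\pi$. With probability at least $1/2$, every $g$ with $\max_{i\in S}|\langle\phi_i,g\rangle|\le1$ satisfies*

$$
\pi\{i:|\langle\phi_i,g\rangle|\ge3\}\le\frac{4\|g\|^2\log_2(40T)}T .
$$

*Proof.* Denote the set on the left by $B_g$. For an integer $m\ge1$, put $b=m\log_2(40T)>5$. Let $E_m$ be the event that some $g$ with $\|g\|^2\le m$ satisfies the bound on $S$ and has $\pi(B_g)\ge2b/T$.

Draw an independent sample $S'$ of size $T$. Given $S$ and such a $g$, Chebyshev's inequality shows that $S'$ has at least $b$ draws in $B_g$ with probability at least $1/2$.

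Now approximate $g$ on the $2T$ draws by the perceptron algorithm. Start from $g'=0$. While some draw $i$ has $|\langle\phi_i,g-g'\rangle|\ge1$, add $\operatorname{sign}(\langle\phi_i,g-g'\rangle)\phi_i$ to $g'$. Each step decreases $\|g-g'\|^2$ by at least $1$, so there are at most $m$ steps. At the end, $|\langle\phi_i,g'\rangle|<2$ on $S$ and $|\langle\phi_i,g'\rangle|>2$ on $S'\cap B_g$.

Pair the draws of $S$ with those of $S'$, and condition on the unordered pairs. The assignments within the pairs are independent fair swaps. The vector $g'$ belongs to a family of at most $(4T+1)^m\le(5T)^m$ vectors that does not depend on the swaps. For a fixed member, the probability that at least $b$ draws have $|\langle\phi_i,g'\rangle|>2$ and all of them fall in $S'$ is at most $2^{-b}$. Thus

$$
\mathbb P(E_m)\le2(5T)^m(40T)^{-m}=2\cdot8^{-m}.
$$

These probabilities sum to at most $2/7$. Suppose that no $E_m$ occurs. If $B_g$ is non-empty, then $\|g\|\ge3$, and the claim follows with $m=\lceil\|g\|^2\rceil\le2\|g\|^2$. $\square$

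**Lemma 4.** *Let $\pi$ be a $(Q,\kappa,\delta)$-fractional subsample with $Q,\kappa\ge1$, and put $\rho=8Q$. Assume that*

$$
\beta\ge2\rho^2,\qquad\beta^t\ge2Q\kappa,\qquad T\ge4\kappa\rho^2\beta\log_2(40T).
$$

*Let $S$ consist of $T$ independent draws from $\pi$. With probability at least $1/2$, all unit vectors $\mathbf v$ satisfy*

$$
h(\mathbf v)\le2\rho^t\,h_S(\mathbf v)+(2\rho^t+2)\,\delta .
$$

*Proof.* Let $(C_{ji})_j$ solve (3) for the $i$-th point. In $L_2(\pi)$, define $\phi_i(j)=C_{ji}/\pi_j$ on the support of $\pi$. The coefficients vanish outside this support, so

$$
\langle\phi_i,g\rangle=\sum_jC_{ji}g_j,\qquad\|\phi_i\|^2=\sum_{j:\pi_j>0}\frac{C_{ji}^2}{\pi_j}\le Q^2\kappa .
$$

Assume the conclusion of Lemma 3 for the vectors $\phi_i/(Q\sqrt\kappa)$. The rest of the proof is deterministic.

Fix a unit vector $\mathbf v$ and put $f_j=\langle\mathbf v,\mathbf x_j\rangle$. Then $|f_i-\langle\phi_i,f\rangle|\le\delta$ for every $i$. Take any $a>h_S(\mathbf v)+\delta$, and for $s\ge0$ define

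$$
\theta_s=\rho^sa/Q,\qquad V_s=\pi\{j:|f_j|>\theta_s\}.
$$

*One level.* Fix $s$ and let $g=f\cdot\mathbf 1\{|f|>\theta_s\}$. Since $\|f-g\|_\infty\le\theta_s$,

$$
|f_i-\langle\phi_i,g\rangle|\le\delta+Q\theta_s\qquad\text{for all }i.
$$

We have $a\le Q\theta_s$. Hence $|\langle\phi_i,g\rangle|\le2Q\theta_s$ for $i\in S$. On the other hand, $|\langle\phi_i,g\rangle|\ge6Q\theta_s$ whenever $|f_i|>\theta_{s+1}=8Q\theta_s$. Apply Lemma 3 to $\sqrt\kappa\,g/(2\theta_s)$, and use $\|g\|^2\le\sum_{r\ge0}\theta_{s+r+1}^2V_{s+r}$. This yields

$$
V_{s+1}\le\frac{\kappa\log_2(40T)}T\cdot\frac{\|g\|^2}{\theta_s^2}\le\frac1{4\beta}\sum_{r\ge0}\rho^{2r}V_{s+r}. \tag{6}
$$

*All levels.* Only finitely many $V_s$ are non-zero, so $U=\max_s\beta^sV_s$ is finite. By (6), for every $s\ge0$,

$$
\beta^{s+1}V_{s+1}\le\frac U4\sum_{r\ge0}(\rho^2/\beta)^r\le\frac U2 .
$$

It follows that $U=V_0\le1$. In particular, $V_t\le\beta^{-t}\le1/(2Q\kappa)$.

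*The maximum.* Choose $i$ with $|f_i|=h(\mathbf v)$. Split $\sum_jC_{ji}f_j$ according to whether $|f_j|\le\theta_t$. Then

$$
h(\mathbf v)\le\delta+Q\theta_t+Q\kappa V_t\,h(\mathbf v)\le\delta+\rho^ta+\tfrac12h(\mathbf v).
$$

Rearrange and let $a$ decrease to $h_S(\mathbf v)+\delta$. $\square$

**Proof of Theorem 1.** By Lemma 2, the algorithm reaches line 6 with a fractional subsample having $Q=4R$, $\kappa=16Rk$ and $\delta=2\varepsilon$. Then $\rho=32R$ and $D=2\rho^t$.

Take $\beta=2\rho^2k^{1/t}$, so that $\beta^t\ge2\rho^2k\ge2Q\kappa$. The condition on $T$ in Lemma 4 holds for some $T=O(R^5k^{1+1/t}\log(2Rk))$. By Lemma 4 and (2), with probability at least $1/2$ every problem (1) has value at most $2(D+2)\varepsilon\le3D\varepsilon$. So line 6 is executed at most twice in expectation.

Every round solves $N$ convex quadratic programs in $O(T_0)$ or $O(T)$ variables. Each takes time polynomial in its own size. The weights have $O(\kappa\log2N)$ bits. Together with Lemma 2, this gives the running time. $\square$

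**Proof of Corollary 1.** Let $\mathbf c$ be a minimum $\ell_1$ representation of $\mathbf y\in\mathcal S_\ell$ on $S$, and let $\mathbf c'$ be its part outside $I_\ell$. Then $\mathbf z=\mathbf X\mathbf c'$ lies in $\mathcal S_\ell$. By minimality, $\|\mathbf c'\|_1=\|\mathbf z\|_S$. If $\mathbf z\ne\mathbf 0$, then (4) gives

$$
\|\mathbf z\|_{[N]\setminus I_\ell}\le\|\mathbf c'\|_1\le D\|\mathbf z\|_{[N]}\le D\|\mathbf z\|_{I_\ell},
$$

contrary to the assumption. Hence $\mathbf z=\mathbf 0$, and so $\mathbf c'=\mathbf 0$. $\square$

**Proof of Corollary 2.** A net in the dual sphere embeds the space with distortion at most $2$ onto a subspace $F\subset\ell_\infty^N$. Distortion $2$ changes the projection constant by a factor of at most $2$, so there is a projection $\mathbf P$ onto $F$ of norm at most $2\lambda$.

Let the rows of $\mathbf X$ be a basis of $F$. Then $\mathbf P^\top$ is a $(2\lambda,0)$-representation of rank $k$. By Theorem 1 and (2), restriction to the coordinates in $S$ has distortion at most $2(64\lambda)^t$ on $F$. $\square$

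## Appendix C: Lower bound

Both lower bounds amplify a small object in which cancellation needs many vectors.

**Definition 3** (Gadget). *A gadget is a finite list $W$ of vectors in $\mathbb R^n$, $n\ge2$, each of $\ell_1$ norm at most $1$. It is $s$-balanced if some $s$ of its members have average $\mathbf 0$. It is $b$-resistant if, for any choice of at most $b$ members, some $\mathbf g\in[-6,6]^n$ has inner product $1$ with all of them.*

**Lemma 5.** *Fix $R\ge25$ and $t\ge1$. Given a gadget $W$ and an integer $b\ge1$, a randomized construction of size polynomial in $|W|,n,b$ produces a dataset in $\mathbb R^{(t+1)q}$, where $n\le q=O(n^t\log^{t+1}(bn))$, with the following properties.*

1. *If $W$ is $s$-balanced, there is an $(R,0)$-representation of rank at most $(t+1)q$ with at most $s(t+1)q$ subsamples.*
2. *If $W$ is $b$-resistant, then with probability at least $3/4$ every $(D,0)$-representation with at most $bq/8$ subsamples has $D\ge(R/25)^{t+1}$.*

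*Proof.* For a sufficiently large constant $c_0=c_0(R,t)$, put

$$
A=R-1,\quad\gamma=\frac{24}A\le1,\quad\eta=\frac{\gamma^t}A\le\frac1{24},\quad m=\lceil c_0\ln(bn)\rceil,\quad q=\Big\lceil\frac{6m(nm)^t}\eta\Big\rceil .
$$

*Construction.* Split the coordinates into layers $\Lambda_0,\dots,\Lambda_t$ of size $q$. A *port of level $l$* is a list of $m$ independent uniform elements of $\Lambda_l$, called its entries. Entries are counted with multiplicity. We identify a port with the average of the standard basis vectors at its entries, a vector of $\ell_1$ norm $1$. All ports are independent, and each has an owner:

- There are $bq$ *tests* $o$. Each owns one port $\mathbf p_o$ of level $0$.
- For $1\le l\le t$, each coordinate $u\in\Lambda_{l-1}$ owns $n$ ports $\mathbf p_{u,1},\dots,\mathbf p_{u,n}$ of level $l$.

The dataset consists of the points

$$
A\mathbf p_o\ \ (o\text{ a test}),\qquad\mathbf x_{u,\mathbf w}=\mathbf e_u+A\sum_{a=1}^nw_a\mathbf p_{u,a}\ \ (u\notin\Lambda_t,\ \mathbf w\in W),\qquad\mathbf e_u\ \ (u\in\Lambda_t).
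$$

*Part 1.* Every data point has $\ell_1$ norm at most $R$. If $W$ is $s$-balanced, every $\mathbf e_u$ is an average of at most $s$ data points. So $\mathbf X\boldsymbol\Gamma=\mathbf I$ for a column-stochastic matrix $\boldsymbol\Gamma$ with at most $s(t+1)q$ non-zero rows. The matrix $\mathbf C=\boldsymbol\Gamma\mathbf X$ is the required representation.

*Two properties of the ports.* For a test $o$, let $\Pi_0=\{\mathbf p_o\}$. Let $\Pi_l$ consist of the ports owned by entries of ports in $\Pi_{l-1}$. Then $|\Pi_l|\le(nm)^l$. Call an entry of a level-$l$ port *shared*, relative to $o$, if it also occurs in a different port belonging to $\Pi_l$. We claim that the following hold together with probability at least $3/4$.

- **(P1)** For every $l$ and every $Z\subset\Lambda_l$ with $|Z|\le q/4$, fewer than one eighth of the owners of level-$l$ ports own a port with at least $m/2$ entries in $Z$.
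- **(P2)** Relative to every test, every port has at most $\eta m$ shared entries.

For (P1), fix $l$ and $Z$, and let $J\ge q$ be the number of owners. By Hoeffding's inequality, each owner has such a port with probability at most $ne^{-m/8}$, independently of the others. A union bound over levels, sets $Z$ and sets of owners bounds the failure probability by a sum of $t+1$ terms of the form $2^q2^J(ne^{-m/8})^{J/8}$. This is at most $1/8$ for large $c_0$.

For (P2), fix a test and a port of level $l$. The set $\Pi_l$ is determined by the lower levels. Conditionally on all other ports, the $m$ entries are shared independently, each with probability at most $m(nm)^t/q\le\eta/6$. So at least $\eta m$ of them are shared with probability at most $(e/6)^{\eta m}\le2^{-\eta m}$. There are $bq(bq+tnq)$ pairs of a test and a port. For large $c_0$, the total failure probability is again at most $1/8$.

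*Choosing a test.* Assume (P1) and (P2), let $W$ be $b$-resistant, and let $S$ be any set of at most $bq/8$ data points. We declare coordinates and tests *blocked*, working from the last layer to the first:

- No coordinate of $\Lambda_t$ is blocked.
- An owner is blocked if one of its ports has at least $m/2$ blocked entries.
- A coordinate $u\notin\Lambda_t$ is also blocked if $S$ contains more than $b$ of the points $\mathbf x_{u,\mathbf w}$.

The last rule applies to at most $q/8$ coordinates. By (P1) and downward induction, each layer has at most $q/4$ blocked coordinates. By (P1) again, fewer than $bq/8$ tests are blocked. So there is an unblocked test $o$ whose point is not in $S$. Fix it.

*A separating vector.* We define $\mathbf f$ on $\Lambda_0,\dots,\Lambda_t$ in turn. On $\Lambda_l$ it will satisfy $|f_u|\le\gamma^l$, and it will be non-zero only at unblocked entries of ports in $\Pi_l$.

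At level $l$, first give each port a target $\tau$. At level $0$, the port $\mathbf p_o$ has target $1/4$. At level $l\ge1$, consider each $u\in\Lambda_{l-1}$ with $f_u\ne0$. Since $u$ is unblocked, there is $\mathbf g\in[-6,6]^n$ with $\langle\mathbf g,\mathbf w\rangle=1$ whenever $\mathbf x_{u,\mathbf w}\in S$. Give $\mathbf p_{u,a}$ the target $\tau_{u,a}=-f_ug_a/A$. All remaining ports have target $0$. Then all targets of level $l$ are at most $\gamma^l/4$ in absolute value, and

$$
f_u+A\sum_aw_a\tau_{u,a}=0\qquad\text{whenever }\mathbf x_{u,\mathbf w}\in S. \tag{7}
$$

A port with a non-zero target $\tau$ lies in $\Pi_l$ and has an unblocked owner. So the number $m'$ of its entries that are neither blocked nor shared is at least $m/2-\eta m\ge m/4$. Set $\mathbf f$ equal to $\tau m/m'$ at these entries. Since they are not shared, no coordinate receives two values. Set $\mathbf f=0$ on the rest of $\Lambda_l$. Both requirements on $\mathbf f$ now hold on $\Lambda_l$.

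For any port $\mathbf p$, only its shared entries contribute to the difference between $\langle\mathbf f,\mathbf p\rangle$ and its target. By (P2), this difference is at most $\eta$ in absolute value. Hence, using (7), every point $\mathbf x_{u,\mathbf w}$ in $S$ and every test point in $S$ has inner product at most $A\eta=\gamma^t$ with $\mathbf f$ in absolute value. The points $\mathbf e_u$ with $u\in\Lambda_t$ satisfy the same bound. Thus $h_S(\mathbf f)\le\gamma^t$.

The port $\mathbf p_o$ has no shared entries, so $\langle\mathbf f,A\mathbf p_o\rangle=A/4$. Any exact representation of $A\mathbf p_o$ on $S$ therefore has $\ell_1$ norm at least

$$
\frac A{4\gamma^t}=6\Big(\frac{R-1}{24}\Big)^{t+1}\ge\Big(\frac R{25}\Big)^{t+1}.\qquad\square
$$

**Proof of Theorem 2.** For even $n$, let $W$ consist of the vectors $\frac12(\mathbf e_a-\frac1n\mathbf 1)$ for $a\in[n]$. This gadget is $n$-balanced. It is also $(n/2)$-resistant: extend the chosen indices to a set of size $n/2$, and let $\mathbf g$ equal $2$ on this set and $-2$ elsewhere.

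Apply Lemma 5 with $b=n/2$, and put $k=(t+1)q$. Since $n\le q=O(n^t\log^{t+1}n)$, we have $n=\Omega(k^{1/t}/\log^2k)$. So the lower bound applies to all sets of at most $nq/16=\Omega(k^{1+1/t}/\log^2k)$ subsamples. $\square$

## Appendix D: Computational lower bound

A Label Cover instance consists of a bipartite graph without isolated vertices, an alphabet $\Sigma$, and a map $\psi_{e,v}:\Sigma\to\Sigma$ for every edge $e$ and endpoint $v$. A labeling of the vertices satisfies an edge if the images of its two labels agree. The value of the instance is the largest fraction of edges satisfied by a labeling.

For every constant $\delta>0$, it is NP-hard to distinguish value $1$ from value at most $\delta$ [20, 21]. The Projection Games Conjecture [22] implies that this remains true when $\delta$ is some fixed negative power of the instance size. We use only this consequence.

**Lemma 6.** *From a Label Cover instance one can compute, in polynomial time, a gadget $W\subset\mathbb R^n$ and an integer $s\le n$ with the following properties. If the value is $1$, then $W$ is $s$-balanced. If the value is less than $1/(256B^2)$ for an integer $B\ge1$, then $W$ is $Bs$-resistant.*

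*Proof.* Replace each vertex $v$ by $\deg v$ copies. Replace each edge $uv$ by all edges between their copies, each with weight $1/(\deg u\cdot\deg v)$ and the same maps. The weighted value is unchanged, as one sees by choosing a random copy of each vertex. In the new graph $(V,E)$, the edge weights $\omega_e$ sum to $1$ at every vertex. Put $s=|V|$, so that the total weight is $s/2$.

Let $\chi_v=1$ on the left side and $\chi_v=-1$ on the right side. For $v\in V$ and $\sigma\in\Sigma$, define

$$
\mathbf w_{v,\sigma}=\frac13\Big(\chi_v\sum_{e\ni v}\omega_e\,\mathbf e_{(e,\psi_{e,v}(\sigma))},\ \ \mathbf e_v-\frac1s\mathbf 1\Big)\in\mathbb R^{E\times\Sigma}\times\mathbb R^V .
$$

These vectors have $\ell_1$ norm at most $1$. The $s$ vectors of a satisfying labeling sum to $\mathbf 0$, which proves the first claim.

For the second claim, choose at most $Bs$ vectors, and let $L_v$ be the set of chosen labels at $v$. Call an edge *matched* if some labels from the lists of its two endpoints have equal images.

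Fewer than $s/8$ vertices have $|L_v|>8B$, and their edges carry at most a quarter of the total weight. Suppose that matched edges carried more than half of the weight. Choosing a random label from each non-empty list would then satisfy an expected fraction of at least $\frac14(8B)^{-2}$, a contradiction. So unmatched edges carry at least half of the weight. If $z_v$ denotes the weight of the unmatched edges at $v$, its mean over $V$ satisfies $\bar z\ge1/2$.

Define $\mathbf g'\in\mathbb R^{E\times\Sigma}$ as follows. For each unmatched edge $e$, endpoint $v$ and label $\sigma\in L_v$, put $g'_{(e,\psi_{e,v}(\sigma))}=\chi_v$. These assignments do not conflict, because $e$ is unmatched. All other coordinates are zero. Every chosen vector satisfies

$$
\big\langle(\mathbf g',-\mathbf z),\mathbf w_{v,\sigma}\big\rangle=\tfrac13(z_v-z_v+\bar z)=\bar z/3 .
$$

Hence $\mathbf g=(3/\bar z)(\mathbf g',-\mathbf z)$ lies in $[-6,6]^n$ and has the required inner products. $\square$

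**Proof of Theorem 3.** Fix $R$ and $t$, and let $\alpha\ge1$. Given a Label Cover instance, apply Lemma 6. Then apply Lemma 5 with $b=Bs$, where $B=\lceil8(t+1)\alpha\rceil$. Put $k=s(t+1)q$, so that $\alpha k\le bq/8$.

If the value is $1$, the dataset has an $(R,0)$-representation with at most $k$ subsamples. If the value is less than $1/(256B^2)$, then with probability at least $3/4$ it has no $(D,0)$-representation with $D<(R/25)^{t+1}$ and at most $\alpha k$ subsamples. The construction takes polynomial time, and a proposed representation can be checked in polynomial time. An algorithm that finds such representations would therefore distinguish the two cases with bounded error.

For part 1, take $R=50$ and choose $t$ with $2^{t+1}>D$. Then $B$ is constant, and the distinction is NP-hard.

For part 2, the gadget dimension $n$ is polynomially related to the instance size. So the conjecture gives hardness with $\delta=n^{-c_1}$ for an absolute constant $c_1>0$. Take $\alpha=n^{c_1/3}$. For large $n$ we have $256B^2<n^{c_1}$ and $k\le n^{t+2}\le n^{3t}$. With $c=c_1/9$, this gives $k^{1+c/t}\le\alpha k$, and the claim follows. $\square$
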